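# Completeness and Undecidability in the Verification of Constrained Occupation Times for Polynomial Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when one can certify, to arbitrary accuracy, the probability that a stochastic differential equation (SDE) spends at least $K$ time units in a target, within a horizon $H$ and before leaving a safe set. The SDE is polynomial, the sets are bounded and defined by polynomial inequalities, and no ellipticity is assumed. We first prove that the law of the occupation time has no singular continuous part. It has finitely many atoms if the vector fields of the SDE are complete, and none in $(0,H)$ under a decidable condition on the target. Under that condition and a decidable transversality condition on the safe set, sum-of-squares barrier certificates converge to the exact probability from both sides for every $0<K<H$. No algorithm can dispense with either $K<H$ or the target condition. Without one of them, and for initial states on a constraint surface of the target, it is undecidable whether the probability is $0$ or at least $0.99$. Undecidability persists for one fixed linear SDE with multiplicative noise and polytopic targets.

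## I. Introduction

Many tasks of an autonomous system are completed by accumulating time in a region. Xue and Ong [1] formalized such tasks for SDEs through the *constrained occupation time*, the time spent in a target before the first safety violation. They gave three barrier conditions that bound the probability of reaching a prescribed duration, and they left the conservativeness of these conditions open. Behind that question lies a more basic one: can any class of checkable certificates close the gap between the two bounds?

The difficulty is that realistic noise is degenerate. A current acts on the velocity of an underwater vehicle, whereas the inspection region constrains its position. Even the two scalar examples in [1] have vanishing noise at the origin. A degenerate system may move inside a boundary surface, touch it without crossing, or accumulate exactly $K$ time units with positive probability. Each of these behaviors can defeat an approximation argument.

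We analyze these behaviors for all polynomial SDEs, with sets given by polynomial inequalities, and obtain three results.

- **Structure of the Law (Theorem 1).** The law of the constrained occupation time is the sum of an absolutely continuous part and a discrete part. Atoms in $(0,H)$ require faces of the target that are crossed at deterministic times. An algebraic condition (C1) excludes such faces.
- **Complete Certificates (Theorem 2 and Corollary 1).** Under (C1) and a transversality condition (C2) on the safe set, sum-of-squares (SOS) certificates give arbitrarily tight two-sided bounds for $0<K<H$. Both conditions are decidable for rational data. If the SDE satisfies the parabolic Hörmander condition and the safe set is a ball or a polytope, they hold for every target.
- **Undecidability (Theorem 3 and Corollary 2).** If $K=H$ is allowed, or if (C1) is dropped, no algorithm separates probability $0$ from probability at least $0.99$. Hence no sound and mechanically checkable class of lower-bound certificates is complete. The hard instances start on a constraint surface of the target.

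### Related Work

**Barrier Certificates.** Stochastic barrier certificates were developed in [2]. Sufficient conditions for occupation times appear in [1] and, in discrete time, in [3]. The closest converse result is due to Xue [4], who proves completeness of an SOS hierarchy for finite-horizon safety under uniform ellipticity and a $C^{2+\gamma}$ boundary. Our passage from smooth to SOS certificates follows the same pattern. Infinite-horizon reach-avoid properties are treated in [5], and convergence rates for exit locations in [6]. Complete certificates for almost-sure temporal properties are given in [7]. Those certificates are general Borel functions, so they do not conflict with our impossibility result.

**Degenerate Diffusions.** The Lie ideal used below comes from the accessibility theory of Sussmann and Jurdjevic [8], and Ichihara and Kunita [9] used such Lie algebras to classify degenerate diffusions. Criteria for a hypoelliptic diffusion to leave a set immediately are derived from scaling and control arguments in [10], [11]. Our reduction also uses scaling, and it shows that this property is undecidable for semialgebraic sets.

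**Decidability.** For linear ordinary differential equations, bounded-time hyperplane reachability is decidable under Schanuel's conjecture [12]. Our negative result rests on Hilbert's tenth problem [13]. It borrows Richardson's device of forcing near-integrality with a weighted sine penalty [14]. A related undecidability theorem, for inequalities between graph densities, is due to Hatami and Norin [15].

**Differences from Current Work.** The conditions in [1] are only sufficient, and the converse in [4] concerns a single exit event under nondegenerate noise. Here the specification is cumulative, the noise may be degenerate, and the target may have corners and singularities. To our knowledge, Theorems 1 and 3 and the resulting completeness statement are new.

**Organization.** Section II fixes the setting and the cited tools. Section III states the results, Section IV illustrates them, and Section V concludes. The theorems are proved in the Appendix.

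## II. Preliminaries

**Notations:** Vector fields are identified with first-order differential operators, and $[\cdot,\cdot]$ is their Lie bracket. A vector field is *complete* if its integral curves exist for all times. The indicator of a set $A$ is $1_A$.

### A. Problem Statement

Consider
$$dX_t=f(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0\in\mathcal X, \tag{1}$$
in $\mathbb R^n$, where $f$ and $\sigma$ are polynomial and $W$ is an $m$-dimensional Brownian motion. The solution exists up to an explosion time $\zeta$. Finitely many polynomials $h_i$ and $g_i$ define two sets.

1. **Safe Set:** $\mathcal X=\{x:h_i(x)>0\text{ for all }i\}$. We assume that $\widehat{\mathcal X}=\{x:h_i(x)\ge0\text{ for all }i\}$ is compact.
2. **Target Set:** $\mathcal T=\{x:g_i(x)\ge0\text{ for all }i\}$. We assume that $\mathcal T\subset\mathcal X$.

These assumptions hold throughout. Let $\tau$ and $\hat\tau$ be the exit times of $\mathcal X$ and $\widehat{\mathcal X}$, and put
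$$O(t)=\int_0^{t\wedge\tau}1_{\mathcal T}(X_s)\,ds,\qquad \hat O(t)=\int_0^{t\wedge\hat\tau}1_{\mathcal T}(X_s)\,ds .$$

**Problem 1.** Given $0<K\le H<\infty$ and $\varepsilon>0$, find an interval of length at most $\varepsilon$ that contains $\mathbb P(O(H)\ge K)$.

This is the problem of [1] with a prescribed accuracy. In statements about algorithms, all data are rational.

### B. Infinitesimal Generator and Boundary Conditions

Let $V_1,\dots,V_m$ be the columns of $\sigma$, and let $V_0=f-\frac12\sum_{j\ge1}(DV_j)V_j$. The generator of (1) and its space-time version are
$$\mathcal L=V_0+\tfrac12\sum_{j\ge1}V_j^2,\qquad \mathcal A=\partial_t+\mathcal L .$$
Let $\mathfrak g$ be the Lie algebra generated by $V_0,\dots,V_m$, and let $\mathfrak n$ be its ideal generated by $V_1,\dots,V_m$. Then $\mathfrak g=\mathbb RV_0+\mathfrak n$. The parabolic Hörmander condition at $x$ reads $\mathfrak n(x)=\mathbb R^n$. We do not assume it.

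Let $I$ be the set of indices $i$ such that $V_{j_1}\cdots V_{j_k}g_i(x_0)\ne0$ for some $k\ge0$ and $j_1,\dots,j_k\in\{0,\dots,m\}$. The remaining constraints vanish along every trajectory, as Lemma 2 will show.

**Definition 1 (Boundary Conditions).**

- **(C1)** Whenever $i\in I$, $x\in\mathcal T$ and $g_i(x)=0$, there are $N_1,\dots,N_k\in\mathfrak n$ with $N_1\cdots N_kg_i(x)\neq0$.
- **(C2)** For every $x\in\partial\mathcal X$ there are $i$ and $V\in\mathfrak g$ with $h_i(x)=0$ and $Vh_i(x)\ne0$.

**Lemma 1.** *For rational data, $I$ is computable, and (C1) and (C2) are decidable.*

*Proof.* Start with $V_1,\dots,V_m$ and repeatedly add brackets with $V_0,\dots,V_m$. The generated submodules of $\mathbb Q[x]^n$ increase, so they stabilize. A round that adds nothing is final, because $[V_j,pN]=(V_jp)N+p[V_j,N]$, and Gröbner bases detect such a round. This gives finite generating sets for the modules spanned by $\mathfrak n$ and $\mathfrak g$. The same procedure gives generators for the ideals spanned by the iterated derivatives of $g_i$. The three questions are then first-order sentences over the reals, which Tarski's algorithm decides. ∎

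### C. Results from the Literature

**Proposition 1 (Orbits [16], [17]).** *The points reachable from a given point along a family of analytic vector fields, forward or backward, form a connected, second countable, injectively immersed analytic manifold. Its tangent spaces are the values of the generated Lie algebra.*

**Proposition 2 (Hypoellipticity [18]).** *If the Lie algebra of smooth fields $U_0,\dots,U_m$ spans every tangent space, then every distribution annihilated by the adjoint of $U_0+\frac12\sum_{j\ge1}U_j^2$ is smooth.*

**Proposition 3 (Stratification [19]).** *The zero set of a nonzero analytic function on a connected analytic manifold is a locally finite disjoint union of connected analytic submanifolds of positive codimension, called strata. The closure of a stratum adds only strata of smaller dimension.*

**Proposition 4 (Bouleau–Hirsch [20]).** *If a real Wiener functional $J$ lies in the Malliavin space $\mathbb D^{1,2}$, then $\mathbb P(J\in Z,\ DJ\ne0)=0$ for every Lebesgue null Borel set $Z$.*

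**Proposition 5 (Feynman–Kac [21]).** *Suppose that the coefficients of an SDE, a killing rate and a terminal payoff are smooth and bounded together with all their derivatives. Then the Feynman–Kac expectation is smooth and solves the backward equation. No ellipticity is needed.*

**Proposition 6 (Putinar [22]).** *A polynomial that is strictly positive on $\{p_1\ge0,\dots,p_k\ge0\}$, where $p_1=R^2-|x|^2$, equals $s_0+\sum_is_ip_i$ for SOS polynomials $s_i$.*

**Proposition 7 (Davis–Putnam–Robinson–Matiyasevich [13]).** *There is an integer polynomial $D(e,a_1,\dots,a_k)$ such that $D(e,\cdot)$ has a zero in $\mathbb Z^k$ exactly when the $e$-th Turing machine halts.*

## III. Completeness and Undecidability of Occupation-Time Verification

We first pass to the manifold on which the system actually moves.

**Definition 2 (Space-Time Orbit).** Let $U_0=\partial_t+V_0$, and let $U_j=V_j$ for $j\ge1$. Let $M\subset\mathbb R^{1+n}$ be their orbit through $(0,x_0)$, and put $Y_t=(t,X_t)$.

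By Proposition 1, the tangent spaces of $M$ are spanned by $U_0$ and $\mathfrak n$. By analyticity, $i\in I$ exactly when $g_i$ is not identically zero on $M$.

**Lemma 2 (Reduction to the Orbit).** *Almost surely, $(Y_t)_{t<\zeta}$ is a path in $M$ that is continuous in the topology of $M$. For every starting point $p\in M$, the measure $\mu_p(A)=\mathbb E_p\int_0^\zeta1_A(Y_t)\,dt$ has a smooth density on $M\setminus\{p\}$. In particular, almost surely, $g_i(X_t)=0$ for all $t$ if $i\notin I$, and $g_i(X_t)\ne0$ for almost every $t$ if $i\in I$.*

*Proof.* Choose finitely many elements of the Lie algebra of the $U_j$ that generate its polynomial module, and let $E$ be the matrix with these columns. Then $[U_j,E]=EC_j$ for polynomial matrices $C_j$. With $W^0_t=t$,
$$dE(Y_t)=\sum_{j\ge0}\big((DU_j)E+EC_j\big)(Y_t)\circ dW^j_t .$$
Hence $E(Y_t)=F_tE(Y_0)F'_t$, where $F_t$ and $F'_t$ are invertible solutions of linear matrix SDEs. The rank of $E(Y_t)$ is therefore always $d=\dim M$.

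Near a point of rank $d$, choose independent columns $E_1,\dots,E_d$ and a transversal slice with coordinate $s$. Use the chart $(a,s)\mapsto e^{a_1E_1}\cdots e^{a_dE_d}(s)$. A level set of $s$ through a point of rank $d$ is open in the orbit of that point, so $U_js=\mathcal As=0$ on it. By Itô's formula, $s(Y_t)$ is constant while $Y$ stays in the chart. Countably many such charts cover the points of rank $d$, which proves the first claim.

Dynkin's formula gives $\int\mathcal A\phi\,d\mu_p=0$ for $\phi\in C_c^\infty(M\setminus\{p\})$, so Proposition 2 gives the density. Finally, the zero set of a nonzero analytic function on $M$ has measure zero. ∎

### A. The Law of the Constrained Occupation Time

**Intuition for Theorem 1:** After time zero, the path avoids every submanifold of $M$ of codimension two. It therefore enters and leaves the target only through smooth hypersurfaces. It crosses them by noise, by drift at a random time, or at a deterministic time. The last crossing of either of the first two kinds makes the occupation time absolutely continuous. Crossings of the third kind contribute only countably many values.

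**Theorem 1 (Structure of the Law).** *In the setting of Section II-A, the following hold.*

1. *The law of $O(H)$ is the sum of an absolutely continuous measure and a discrete measure.*
2. *If $V_0,\dots,V_m$ are complete, the law has finitely many atoms.*
3. *If (C1) holds, the law is absolutely continuous on $(0,H)$.*
4. *If (C2) holds, then $\hat\tau=\tau$ almost surely.*

*Proof.* See Appendix A. ∎

Part 2 covers every SDE with affine drift and affine diffusion coefficient.

### B. Upper and Lower Bounds via Clocked Barriers

We use the standard device of adding clocks to the state. A barrier is a $C^2$ function $v(t,o,x)$, where $o$ records the occupation time. All conditions below are imposed for $0\le t\le H$, $0\le o\le K$ and $x\in\widehat{\mathcal X}$.

**Definition 3 (Clocked Barriers).** An *upper barrier* satisfies:

1. **Drift Condition:** $\mathcal Av\le0$ everywhere, and $\mathcal Av+\partial_ov\le0$ for $x\in\mathcal T$.
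2. **Success Condition:** $v(t,K,x)\ge1$ for $x\in\mathcal T$.
3. **Failure Condition:** $v\ge0$ everywhere.

A *lower barrier* satisfies:

1. **Drift Condition:** $\mathcal Av\ge0$ wherever $g_i(x)\le0$ for some $i\in I$, and $\mathcal Av+\partial_ov\ge0$ for $x\in\mathcal T$.
2. **Success Condition:** $v(t,K,x)\le1$ for $x\in\mathcal T$.
3. **Failure Condition:** $v\le0$ wherever $t=H$ or some $h_i(x)=0$.

For polynomial $v$, these are finitely many inequalities on compact sets defined by polynomial constraints. Add a redundant ball constraint, and require the representation of Proposition 6 with all degrees at most $r$. Optimizing $v(0,0,x_0)$ then gives two semidefinite programs. Denote their values by $\overline p_r$ for upper barriers and $\underline p_r$ for lower barriers.

**Intuition for Theorem 2:** Replace the target indicator by a smooth rate, the exit by smooth killing, and the threshold by a smooth payoff. The resulting value function is smooth, however degenerate the noise is. It is also monotone in $o$, so one-sided choices of the three replacements make it a barrier.

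**Theorem 2 (Limits of the Hierarchies).** *In the setting of Section II-A, let $0<K\le H$. Every upper barrier satisfies $v(0,0,x_0)\ge\mathbb P(\hat O(H)\ge K)$, and every lower barrier satisfies $v(0,0,x_0)\le\mathbb P(O(H)\ge K)$. Moreover,*
$$\mathbb P(O(H)>K)\le\lim_{r\to\infty}\underline p_r\le\mathbb P(O(H)\ge K)\le\mathbb P(\hat O(H)\ge K)=\lim_{r\to\infty}\overline p_r .$$
*The same relations hold with the two limits replaced by the supremum and infimum over polynomial barriers with rational coefficients.*

*Proof.* See Appendix B. ∎

**Corollary 1 (Completeness).** *Assume (C2).*

1. *The upper bounds converge to $\mathbb P(O(H)\ge K)$ for every $K\in(0,H]$.*
2. *If $V_0,\dots,V_m$ are complete, so do the lower bounds for all but finitely many $K$.*
3. *If (C1) holds, so do the lower bounds for every $K\in(0,H)$. A single algorithm solves Problem 1 on all such instances.*

*Proof.* The convergence statements combine Theorems 1 and 2. The algorithm computes $I$, enumerates pairs of rational polynomials, and checks Definition 3 by Tarski's procedure. It stops at the first valid pair whose bounds differ by at most $\varepsilon$. ∎

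### C. Undecidability

Corollary 1 leaves out the atoms of the law. We now show that no other choice of certificates can cover them all.

**Intuition for Theorem 3:** A few integrators can measure how close a signal is to a sinusoid with an integer number of half-periods. One polynomial inequality between their outputs can thus be violated by some noise path exactly when a Diophantine equation is solvable. Such paths may be extremely unlikely. If the inequality is scale invariant, however, Brownian motion tries it at infinitely many scales near $t=0$, and any possible violation occurs almost surely.

A *halting family* is a sequence of rational instances, computable from $e\in\mathbb N$, with two properties. First, the instances have $H=1$ and $m=1$, and only the target depends on $e$. Second,
$$\mathbb P(O(H)\ge K)=0\ \text{ if machine $e$ halts},\qquad \mathbb P(O(H)\ge K)\ge0.99\ \text{ otherwise}. \tag{2}$$

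**Theorem 3 (Undecidability).** *There is a halting family of each of the following kinds. In each, one target constraint vanishes at $x_0$.*

1. *$K=H$, the noise is additive, the fields $V_j$ are complete, $\mathfrak g(x)=\mathbb R^n$ for all $x$, and (C1) and (C2) hold.*
2. *$K=H/2$, with the same SDE and safe set, so that (C2) holds.*
3. *$K=H/2$, the SDE is $dX_t=AX_t\,dt+BX_t\,dW_t$ with nilpotent integer matrices, the safe set is a cube, and the targets are polytopes.*
4. *$K=H/2$, and (2) holds with $1$ in place of $0.99$.*

*Proof.* See Appendix C. ∎

**Corollary 2 (No Complete Certificates).** *On each of these families, no algorithm solves Problem 1 for any $\varepsilon<0.99$. Moreover, consider any sound system of finitely described lower-bound certificates whose validity an algorithm can confirm. For infinitely many instances of probability at least $0.99$, it certifies no positive lower bound.*

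*Proof.* An algorithm as in the first claim would decide halting. If the second claim failed, searching through the certificates would enumerate all but finitely many of the non-halting machines, and no halting one. This is impossible. ∎

## IV. Examples

**Example 1 (The systems of [1]).** Take $dX_t=(\kappa X_t^3-5X_t)\,dt+X_t\,dW_t$ with $\kappa\in\{1,15\}$ and $\mathcal X=(-1,1)$. Let $\mathcal T$ be $[-0.1,0.1]$ or $[0.1,0.5]$, with all intervals described by linear constraints. The noise vanishes at the origin but at no endpoint, so (C1) and (C2) hold. Both hierarchies converge to the exact probability for all $0<K<H$.

**Example 2 (A vehicle in a random current).** Let $p,v,z\in\mathbb R^3$ satisfy
$$dp=v\,dt,\qquad dv=(F(p,v)+z)\,dt,\qquad dz=-z\,dt+dW,$$
where $F$ is any polynomial. The noise is tangent to every constraint surface that involves only position and velocity. Two rounds of brackets with $V_0$ nevertheless give $\mathfrak n(x)=\mathbb R^9$. A nonzero polynomial has a nonzero derivative of some order at every point, so (C1) holds for every target. Condition (C2) holds for balls and polytopes with their usual descriptions. Part 3 of Corollary 1 applies.

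**Example 3 (The role of the two conditions).** Let $X_t=(t,W_t)$, $\mathcal X=(-1,4)\times(-2,2)$, $\mathcal T=[2,3]\times[-1,1]$ and $H=3$. The faces $x_1=2$ and $x_1=3$ violate (C1), and $O(H)$ has an atom at $1$.

Now switch off the noise and add the safety constraint $(x_1-1)^2+(x_2-1)^2>1$. The trajectory touches this obstacle tangentially at $(1,0)$, where (C2) fails. Here $O(H)=0$ but $\hat O(H)=1$.

## V. Conclusion

For polynomial SDEs, two decidable boundary conditions replace ellipticity and make SOS certificates complete for constrained occupation probabilities with $0<K<H$. If $K=H$ is admitted or the target condition is removed, even coarse approximation is undecidable.

We have not proved a convergence rate or tested the hierarchies numerically. We also do not know whether an algorithm exists without (C2), which would require handling exact tangencies of deterministic trajectories.

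## Appendix

### A. The proof of Theorem 1

**Step 1: Sets of Codimension Two Are Not Visited.** We show that an analytic submanifold $S\subset M\cap\{t>0\}$ of codimension $k\ge2$ is almost surely avoided. It suffices to treat a compact piece $S'$ inside a chart $(y,s)$ in which $S=\{y=0\}$ and $y\in\mathbb R^k$.

Let $\chi\ge0$ be smooth, supported in a fixed compact part of the chart, and equal to $1$ on $S'$. Dynkin's formula and Lemma 2 give
$$\mathbb P(Y\text{ visits }S')\le\int|\mathcal A\chi|\,d\mu_{Y_0}\le C\int|\mathcal A\chi|\,dy\,ds. \tag{3}$$
Let $\phi(s)$ be a cutoff equal to $1$ on $S'$, and let $\rho$ denote a bump function equal to $1$ near the origin. If $k\ge3$, the choice $\chi=\phi(s)\rho(y/\epsilon)$ makes (3) of order $\epsilon^{k-2}$, which tends to zero.

Let $k=2$, and consider the matrix $\Gamma=\sum_{j\ge1}(U_jy)(U_jy)^\top$ on $S$. Its rank is locally constant outside a proper analytic subset of $S$. That subset is avoided, by Proposition 3 and the case $k\ge3$. We may therefore assume constant rank. After a linear change of $y$ that depends smoothly on $s$, one of two cases holds.

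- **Rank at most one.** Here $|U_jy_2|\le C|y|$ for $j\ge1$. Take $\chi=\phi(s)\rho(y_1/\epsilon)\rho(y_2/\epsilon^2)$. On its support, the coefficients of $\partial_{y_2}^2$ and $\partial_{y_1}\partial_{y_2}$ in $\mathcal A$ are bounded by $C\epsilon^2$ and $C\epsilon$. Thus $|\mathcal A\chi|\le C\epsilon^{-2}$ on a set of volume at most $C\epsilon^3$, and (3) is at most $C\epsilon$.
- **Rank two.** Here $\Gamma$ is the identity on $S$. Take $\chi=\phi(s)\psi(\log|y|/\log\epsilon)$, where $\psi\ge0$ is smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. The function $\Delta_y\chi$ is supported in $\epsilon^2\le|y|\le\epsilon$ and bounded by $C|y|^{-2}|\log\epsilon|^{-2}$. The remainder $\mathcal A\chi-\frac12\Delta_y\chi$ is supported in $|y|\le\epsilon$ and bounded by $C/|y|$. So (3) is at most $C/|\log\epsilon|+C\epsilon$.

Letting $\epsilon\to0$ proves the claim.

**Step 2: Three Kinds of Hypersurfaces.** Let $G$ be the product of all $h_i$ and of the $g_i$ with $i\in I$. It is not identically zero on $M$. Stratify $\Sigma=\{G=0\}\subset M$ by Proposition 3. The function $1_{\mathcal T}$ is locally constant on $M\setminus\Sigma$, and $Y$ spends zero time in $\Sigma$. Near each point of a stratum $S$ of codimension one, $\Sigma$ coincides with $S$. Such a stratum is of exactly one of three kinds.

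- **Noisy:** some $U_j$ with $j\ge1$ is not everywhere tangent to $S$. A point is *regular* if one of these fields is transversal there.
- **Drifting:** $U_1,\dots,U_m$ are tangent to $S$, and $t$ is not constant on $S$. Then $U_0$ is not everywhere tangent, since the Lie algebra spans the tangent spaces of $M$. A point is *regular* if $U_0$ is transversal and $d(t|_S)\neq0$ there.
- **Scheduled:** $t$ is constant on $S$. We call its value a *scheduled time*. Every point is *regular*.

The nonregular points of $S$ lie in a proper analytic subset of $S$. So does $S\cap\{t=H\}$, unless $S$ is scheduled. By Proposition 3 and Step 1, almost surely $Y$ meets $\Sigma$ at positive times only in regular points, and $Y_H$ lies on no noisy or drifting stratum.

Cover the regular points with $t>0$ by countably many coordinate boxes $Q$, each relatively compact in a larger chart, such that $\Sigma\cap Q=\{y=0\}$ for a scalar coordinate $y$. We arrange the following.

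- In a noisy box, some $U_jy$ with $j\ge1$ has no zero on $\overline Q$.
- In a drifting box, $\mathcal Ay$ has no zero on $\overline Q$, and $t$ is another coordinate. This is possible because $\mathcal Ay=U_0y$ on $S$.
- In a scheduled box, $y$ is $t$ minus a constant.

The function $1_{\mathcal T}$ is constant on each side of a box. If the two values differ, we call the box and its points on $\Sigma$ *switching*. Switching points lie in $\mathcal T$, because $\mathcal T$ is closed.

In a drifting or scheduled box, $U_jy=c_jy$ for $j\ge1$, with smooth $c_j$. Write $y_t=y(Y_t)$, and let $\mathcal E$ be the stochastic exponential of $\sum_j\int c_j(Y)\,dW^j$, started at a time $a$. While the path stays in the box,
$$y_t=\mathcal E_t\Big(y_a+\int_a^t\mathcal E_s^{-1}\mathcal Ay(Y_s)\,ds\Big). \tag{4}$$
Hence $y_t$ has at most one zero $\ell$ during the stay. It changes sign there, and $y_t/(t-\ell)\to\mathcal Ay(Y_\ell)$ as $t\to\ell$.

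**Step 3: Absolute Continuity in One Box.** Let $Q$ be noisy or drifting, and start the process at time $a$ from a point of $Q$. Fix $b>a$. Let $F$ be the event that $Y$ stays in $Q$ during $[a,b]$ and that $y_t$ vanishes somewhere in $(a,b)$. Put $J=\int_a^b1_{\{y_t>0\}}\,dt$. We claim that
$$\mathbb P(F,\ J\in Z)=0\quad\text{for every null Borel set }Z. \tag{5}$$

*Drifting box.* By (4) we may assume $y_a\ne0$, since otherwise $F$ is null. On $F$, the variable $J$ equals $\ell-a$ or $b-\ell$, according to the sign of $\mathcal Ay$. Let $B$ be an open interval. On $F\cap\{\ell\in B\}$, (4) gives
$$\liminf_{\epsilon\to0}\frac1\epsilon\int_B1_{\{Y_t\in Q,\ |y_t|<\epsilon\}}\,dt\ge\frac2{\sup_Q|\mathcal Ay|}.$$
By Lemma 2, the occupation density is bounded near $\{y=0\}\cap\overline Q$. Since $t$ and $y$ are both coordinates, the expected integral is at most $C\epsilon|B|$ for small $\epsilon$. Fatou's lemma yields $\mathbb P(F,\ \ell\in B)\le C'|B|$, which proves (5).

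*Noisy box.* Extend the coefficients from $\overline Q$ to the whole coordinate space, bounded with all derivatives and with $\sum_{j\ge1}(U_jy)^2\ge c>0$. This does not change $J$ on $F$. Let $q_t\ge c$ be the value of this sum along the extended process. Let $L_t^z$ be the local time of $y$ at level $z$, right-continuous in $z$ and counted from time $a$.

By the usual formula in terms of the Jacobian flow [23, Ch. 2], the Malliavin derivative $D_ry_t$ is continuous on $a\le r\le t\le b$. Its supremum has all moments, and $|D_ty_t|^2=q_t$.

Let $\theta$ be smooth and nondecreasing, zero on $(-\infty,0]$ and one on $[1,\infty)$. Then $J_\epsilon=\int_a^b\theta(y_t/\epsilon)\,dt$ tends to $J$ in $L^2$, and
$$D_rJ_\epsilon=\int_r^bD_ry_t\,\nu_\epsilon(dt),\qquad\nu_\epsilon(dt)=\epsilon^{-1}\theta'(y_t/\epsilon)\,dt .$$
The occupation times formula gives $\int_a^tq_s\,\nu_\epsilon(ds)=\int\theta'(z)L^{\epsilon z}_t\,dz$. So $\nu_\epsilon$ converges weakly, almost surely, to the atomless measure $q_t^{-1}dL^0_t$. By Tanaka's formula, its total mass is bounded in every $L^p$. Hence $DJ_\epsilon$ converges in $L^2$. Since $D$ is closed, $J\in\mathbb D^{1,2}$ and
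$$D_rJ=\int_r^bD_ry_t\;q_t^{-1}\,dL^0_t .$$

After a Girsanov transformation and a time change, $y$ is a Brownian motion. Therefore $L_b^0>0$ almost surely on $F$. Let $\ell'>a$ be the last point of the support of $dL^0$ in $[a,b]$. For $r$ slightly below $\ell'$, every vector $D_ry_t$ with $r\le t\le\ell'$ has positive inner product with $D_{\ell'}y_{\ell'}$, and $L^0_{\ell'}>L^0_r$. Thus $D_rJ\ne0$ on an interval of values of $r$, and Proposition 4 proves (5).

**Step 4: The Last Unscheduled Switch.** Let $\Lambda$ be the set of $t\in(0,H\wedge\tau]$ at which $Y_t$ is a noisy or drifting switching point. It is closed in $(0,H\wedge\tau]$. Indeed, at a positive limit time the path is at a regular point of $\Sigma$, and all points of $\Sigma$ in one box share their kind and switching status. Moreover, $H\notin\Lambda$ by Step 2, and $\tau\notin\Lambda$ because $\mathcal T\subset\mathcal X$.

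Consider the integrand $1_{\{t<\tau\}}1_{\mathcal T}(X_t)$. It vanishes near $\tau$. Near any other positive time outside $\Lambda$, it is almost everywhere constant, except for a jump if the path is at a scheduled switching point. The compact path $Y([0,H\wedge\tau])$ meets finitely many strata, so there are finitely many such jumps.

Let $\mathcal G$ be the countable additive group generated by $\mathbb Q$, $H$ and the scheduled times. If $\Lambda=\emptyset$, the integrand is almost everywhere a step function that jumps only at scheduled times. Hence $O(H)\in\mathcal G$.

If $\Lambda\ne\emptyset$, it has a maximum $\ell<H\wedge\tau$. There are rationals $0<a<\ell<b<H\wedge\tau$ and a noisy or drifting switching box $Q$ that contains $Y([a,b])$. Orient $y$ so that the target side is $\{y>0\}$. Then the event $F$ of Step 3 occurs, and
$$O(H)\in O(a)+J+\mathcal G .$$
Let $Z$ be a null Borel set. Given the past at time $a$, the set $Z-O(a)-\mathcal G$ is a fixed null set. Apply the Markov property and (5), and sum over the countably many triples $(a,b,Q)$. This gives
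$$\mathbb P(O(H)\in Z,\ \Lambda\ne\emptyset)=0. \tag{6}$$
Part 1 follows.

**Step 5: Complete Vector Fields.** Each slice $M_s=M\cap\{t=s\}$ is an analytic submanifold of $M$. It is connected when the fields are complete. To see this, write a point of $M_s$ as $e^{s_kU_{j_k}}\cdots e^{s_1U_{j_1}}Y_0$. Shrinking to zero all $s_l$ with $j_l\neq0$ joins it to $e^{sU_0}Y_0$ within $M_s$.

If $s$ is a scheduled time, $G$ vanishes on an open subset of $M_s$, and hence on all of $M_s$. Choose $p\in M_0$ such that the analytic function $s\mapsto G(e^{sU_0}p)$ is not identically zero. All scheduled times are zeros of this function, so finitely many lie in $[0,H]$. On $\{\Lambda=\emptyset\}$, the value $O(H)$ is the total length of some of the intervals into which they cut $[0,H]$. Together with (6), this proves part 2.

**Step 6: Condition (C1).** Suppose that a scheduled stratum $S$ contains a switching point $p$. Some $g_i$ with $i\in I$ has opposite signs on the two sides, so it vanishes on $S$ near $p$. The fields of $\mathfrak n$ annihilate $t$ and are thus tangent to $S$. All iterated $\mathfrak n$-derivatives of $g_i$ therefore vanish at $p$, contrary to (C1).

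So under (C1), the integrand is almost everywhere constant on $\{\Lambda=\emptyset\}$, and $O(H)\in\{0,H\}$ there. Together with (6), this proves part 3.

**Step 7: Condition (C2).** If $\tau<\infty$, then $Y_\tau$ is a regular point of $\Sigma$. By (C2), some $h_i$ vanishes at $Y_\tau$ and has nonzero differential on $M$ there. Since $h_i$ has no zeros off $\Sigma$, it is negative on one entire side of a box around $Y_\tau$.

In a drifting or scheduled box, the path arrives from the other side and crosses, by (4). In a noisy box, it visits both sides immediately after $\tau$, by the strong Markov property and the Brownian time change of Step 3. In all cases $\hat\tau=\tau$. ∎

### B. The proof of Theorem 2

Modify $f$ and $\sigma$ outside a neighborhood of $\widehat{\mathcal X}$ so that they are smooth with compact support. This changes neither $O$ nor $\hat O$.

**Step 1: Soundness.** Let $v$ be an upper barrier. Stop $v(t,\hat O(t),X_t)$ at $H$, at $\hat\tau$, or when $\hat O$ reaches $K$, whichever comes first. By Itô's formula, the stopped process is a bounded nonnegative supermartingale. When $\hat O$ first reaches $K$, the state lies in the closed set $\mathcal T$, so $v\ge1$. Hence $v(0,0,x_0)\ge\mathbb P(\hat O(H)\ge K)$.

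Let $v$ be a lower barrier, and stop $v(t,O(t),X_t)$ in the same way, using $\tau$ and $O$. By Lemma 2, $X_t\notin\mathcal T$ implies $g_i(X_t)<0$ for some $i\in I$. The stopped process is therefore a bounded submartingale. Its final value is at most $1$ if $O(H)\ge K$, and at most $0$ otherwise. Hence $v(0,0,x_0)\le\mathbb P(O(H)\ge K)$.

**Step 2: A Smooth Value Function.** Let $\vartheta,k:\mathbb R^n\to[0,1]$ be smooth and constant outside a compact set. Let $\varphi:\mathbb R\to[0,1]$ be a smooth nondecreasing step, and let $\lambda>0$. Put $A_s=\int_0^s\vartheta(X_r)\,dr$ and
$$u(t,o,x)=\mathbb E_x\Big[\varphi(o+A_{H-t})\exp\Big(-\lambda\int_0^{H-t}k(X_s)\big(1-\varphi(o+A_s)\big)ds\Big)\Big].$$
By Proposition 5, $u$ is smooth. The integrand is nondecreasing in $o$. Thus
$$\mathcal Au+\vartheta\,\partial_ou=\lambda k(1-\varphi)u,\qquad\partial_ou\ge0,\qquad0\le u\le1 . \tag{7}$$

**Step 3: Upper Barriers.** Fix $0<\eta<K$ and make the following choices.

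- $\vartheta=1$ on $\mathcal T$, and $\vartheta=0$ outside the closed $\eta$-neighborhood $\mathcal T^\eta$.
- The zero set of $k$ is exactly $\widehat{\mathcal X}$.
- $\varphi=0$ on $(-\infty,K-\eta]$, and $\varphi=1$ on $[K,\infty)$.

Then $u(t,K,x)=1$, and (7) shows that $u$ is an upper barrier.

Suppose that $A_{H\wedge\hat\tau}<K-\eta$. If $\hat\tau\ge H$, the payoff is zero. If $\hat\tau<H$, the path spends positive time outside $\widehat{\mathcal X}$ while $A<K-\eta$, so the integral in the exponent is positive. By dominated convergence,
$$\limsup_{\lambda\to\infty}u(0,0,x_0)\le\mathbb P\Big(\int_0^{H\wedge\hat\tau}1_{\mathcal T^\eta}(X_s)\,ds\ge K-\eta\Big).$$
As $\eta\downarrow0$, the right side decreases to $\mathbb P(\hat O(H)\ge K)$.

**Step 4: Lower Barriers.** Put
$$\mathcal X_\eta=\{x:\operatorname{dist}(x,\mathbb R^n\setminus\mathcal X)\ge\eta\},\qquad \mathcal T_\eta=\{x\in\mathcal T:g_i(x)\ge\eta\text{ for all }i\in I\}.$$
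Take $\eta$ so small that $\mathcal T$ lies in the interior of $\mathcal X_\eta$, and make the following choices.

- $\vartheta=1$ on $\mathcal T_\eta$. It vanishes outside $\mathcal X_\eta$ and wherever $g_i\le0$ for some $i\in I$.
- $k=0$ on $\mathcal X_\eta$, and $k=1$ outside $\mathcal X_{\eta/2}$.
- $\varphi=0$ on $(-\infty,K]$, and $\varphi=1$ on $[K+\eta,\infty)$.

By (7), $u$ satisfies the drift and success conditions of a lower barrier. Also $u(H,o,x)=0$ for $o\le K$.

Let $x\notin\mathcal X$ and $o\le K$. A path with positive payoff must first move a distance $\eta/2$ from $x$. Until the time $\varsigma$ at which it does so, it is killed at rate $\lambda$. Hence
$$u(t,o,x)\le\delta_\lambda:=\sup_x\mathbb E_xe^{-\lambda\varsigma}.$$
The coefficients are bounded, so $\delta_\lambda\to0$ as $\lambda\to\infty$. The function $u-\delta_\lambda$ is a lower barrier.

For every $\lambda$, the value $u(0,0,x_0)$ is at least the probability of spending time $K+\eta$ in $\mathcal T_\eta$, by time $H$ and before leaving $\mathcal X_\eta$. If $O(H)>K$, then $O(s)>K$ for some $s<H\wedge\tau$, and $X([0,s])$ is a compact subset of $\mathcal X$. By Lemma 2, the path spends no time in $\{g_i=0\}$ for $i\in I$. So almost every such path has the stated property for all small $\eta$. Lower barriers thus give values arbitrarily close to $\mathbb P(O(H)>K)$, or above it.

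**Step 5: Polynomial and SOS Certificates.** Add $\epsilon(1+H-t)$ to the upper barrier, and subtract it from the lower barrier. All inequalities of Definition 3 then hold with margin $\epsilon$. Rational polynomials are dense in $C^2$ on a box, so a close enough polynomial approximation satisfies them strictly. By Proposition 6, it is feasible at some degree $r$. Letting $\epsilon\to0$ and using Step 1 gives the theorem. ∎

### C. The proof of Theorem 3

Let $D(e,a_1,\dots,a_k)$ be the polynomial of Proposition 7, and let $\nu\ge1$ be its degree in $a$.

**Step 1: Construction of the System.** All variables start at zero. Let
$$dw=dW,\qquad dc=dt,\qquad dy_j=w^{2j-1}dt\quad(1\le j\le2k+2).$$
Rename the $y_j$ as $\omega,a_1,\dots,a_k,u_0,\dots,u_k$. For $0\le i\le k$, add variables with
$$\dot p_i=u_i,\quad\dot q_i=p_i,\quad\dot z_i=q_i,\quad\dot\alpha_i=u_i^2,\quad\dot\beta_i=p_i^2,\quad\dot\gamma_i=q_i^2 .$$
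The system is triangular, so $V_0$ and $V_1=\partial_w$ are complete.

The polynomial module spanned by $\mathfrak n$ is closed under brackets with $V_0$ and with its own elements. Repeated brackets of $\partial_w$ with $V_0$ show that it contains every $\partial_{y_j}$, by descending induction on $j$. Next,
$$[\partial_{u_i},V_0]=\partial_{p_i}+2u_i\partial_{\alpha_i},\qquad[\partial_{u_i},[\partial_{u_i},V_0]]=2\partial_{\alpha_i},$$
so it contains $\partial_{\alpha_i}$ and $\partial_{p_i}$. Repeating this with $\partial_{p_i}$ and then with $\partial_{q_i}$ gives every coordinate field except $\partial_c$. Since $V_0c=1$, we have $\mathfrak g(x)=\mathbb R^n$ everywhere.

Write $\xi$ for the vector of all variables other than $c$. For a continuous input $w$ with $w(0)=0$, let $\xi_t[w]$ be its value at time $t$. This value depends continuously on $w$ in the uniform norm.

**Step 2: An Integrality Test.** Put $\omega_0=\omega$ and $\omega_i=a_i\omega$ for $i\ge1$. Define the polynomials
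$$E_i=\alpha_i+1-2p_i+2\omega_i^2(p_iq_i-\beta_i-z_i)+\omega_i^4\gamma_i,\qquad\Delta=\sum_{i=0}^k\omega_i^2(p_i^2+E_i).$$
Evaluate them at $\xi_1[w]$, so that each $\omega_i$ is a number. Integration by parts gives
$$E_i=\int_0^1r_i(s)^2\,ds,\qquad r_i(s)=u_i(s)-1+\omega_i^2q_i(s).$$
In particular, $\Delta\ge0$. The function $q_i$ solves $\ddot q_i+\omega_i^2q_i=1+r_i$ with zero initial data. Hence $p_i(1)=\int_0^1\cos(\omega_i(1-s))(1+r_i(s))\,ds$, and
$$|\sin\omega_i|\le|\omega_i|\big(|p_i|+\sqrt{E_i}\big)\le\sqrt{2\Delta},\qquad\operatorname{dist}(\omega_i,\pi\mathbb Z)\le3\sqrt\Delta. \tag{8}$$

Write $\langle a\rangle=(1+|a|^2)^{1/2}$. From the coefficients of $D(e,\cdot)$, compute an integer $C_e\ge1$ such that
$$|D(e,a')-D(e,a)|\le C_e\langle a\rangle^{\nu-1}\|a'-a\|_\infty\quad\text{whenever }\|a'-a\|_\infty\le1 .$$
Define
$$\Psi_e(\xi)=D(e,a)^2+(\omega-3)^2+4C_e^2\langle a\rangle^{2\nu}\Delta-\tfrac14 .$$

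We claim that machine $e$ halts if $\Psi_e(\xi_1[w])<0$ for some $w$. In that case,
$$|D(e,a)|<\tfrac12,\qquad|\omega-3|<\tfrac12,\qquad\sqrt\Delta<\frac{\langle a\rangle^{-\nu}}{4C_e}.$$
The multiple of $\pi$ nearest to $\omega$ is $\pi$ itself. Let $\pi a'_i$ be a multiple nearest to $\omega_i$. By (8),
$$\pi|a_i-a'_i|\le|a_i|\,|\pi-\omega|+|\omega_i-\pi a'_i|\le3(1+|a_i|)\sqrt\Delta .$$
So $\|a-a'\|_\infty\le2\langle a\rangle\sqrt\Delta\le\langle a\rangle^{1-\nu}/(2C_e)\le1$. It follows that the integer $D(e,a')$ has absolute value less than $1$. It is therefore zero, and machine $e$ halts.

**Step 3: Realizing a Solution.** Conversely, let $D(e,a^*)=0$ with $a^*\in\mathbb Z^k$. Suppose first that the signals $y_j$ could be chosen freely. Take terminal values $\omega=\pi$ and $a=a^*$, and take $u_i(s)=\cos(\omega_is)$. Then $r_i=0$ and $\omega_ip_i(1)=\sin\omega_i=0$, so
$$\Psi_e=(\pi-3)^2-\tfrac14<0 .$$
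This inequality survives small $L^2$ changes of the $u_i$ and small changes of the terminal values. It therefore holds throughout a uniform neighborhood of some continuous piecewise linear path $y$ with $y(0)=0$.

The convex hull of the curve $x\mapsto(x,x^3,\dots,x^{4k+3})$ is all of $\mathbb R^{2k+2}$. Otherwise the curve would lie in a half-space, whereas a nonzero odd polynomial is unbounded above. So each of the finitely many velocities of $y$ is a convex combination of points of the curve.

A step function $w$ that switches rapidly among the corresponding values, in the right proportions, reproduces $y$ up to an arbitrarily small uniform error. Step functions are limits in $L^{4k+3}$ of continuous functions that vanish at $0$ and $1$. We obtain a continuous $w^*$ with
$$w^*(0)=w^*(1)=0,\qquad\Psi_e(\xi_1[w^*])<0 .$$

**Step 4: A Scale-Invariant Target.** Give $w$ the weight $\frac12$. Give each other variable the weight of its time derivative plus $1$, where weights add under multiplication. Let $\delta_t$ multiply each variable by $t$ to the power of its weight. Then, for $t>0$,
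$$\delta_t^{-1}\xi_t[w]=\xi_1[w^{(t)}],\qquad w^{(t)}(s)=t^{-1/2}w(ts).$$
Let $\iota$ change the sign of every variable of non-integer weight. Then $\iota\xi_1[w]=\xi_1[-w]$.

The polynomial $\Phi_e(\xi)=\Psi_e(\xi)\Psi_e(\iota\xi)$ is invariant under $\iota$, so all its monomials have integer weight. These weights are bounded by an integer $N\ge1$ that does not depend on $e$. Consequently,
$$g_e(c,\xi)=c^N\Phi_e(\delta_c^{-1}\xi)+w^{2N}$$
is a rational polynomial, computable from $e$ and homogeneous of weight $N$. It vanishes at $x_0=0$, and for $t>0$,
$$g_e(X_t)=t^N\Theta_e(W^{(t)}),\qquad\Theta_e(w)=\Phi_e(\xi_1[w])+w(1)^{2N}. \tag{9}$$

**Step 5: The Zero–One Law.** Suppose that machine $e$ does not halt. By Step 2, both factors of $\Phi_e(\xi_1[w])$ are nonnegative for every $w$. Hence $g_e(X_t)\ge0$ for all $t$.

Suppose that it halts. The input $w^*$ has $\Psi_e(\xi_1[w^*])<0$, and hence $\omega>\frac52$. The input $-w^*$ then has $\omega<-\frac52$, and hence $\Psi_e(\xi_1[-w^*])>0$. So $\Theta_e(w^*)<0$. Since $\Theta_e$ is continuous and Wiener measure has full support, $\mathbb P(\Theta_e(W)<0)>0$.

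By Brownian scaling, the events $\{\Theta_e(W^{(1/j)})<0\}$, $j\in\mathbb N$, all have this same positive probability. Infinitely many of them therefore occur with positive probability, and Blumenthal's zero–one law raises this probability to $1$. By (9) and continuity, almost surely $X$ spends positive time in $\{g_e<0\}$ during every interval $[0,t]$ with $t>0$.

**Step 6: The Four Families.** Fix an integer $R$ with $\mathbb P(\sup_{t\le1}|X_t|\le R)\ge0.99$. For family 1, take
$$\mathcal X=\{|x|^2<R^2+1\},\qquad\mathcal T_e=\{g_e\ge0,\ |x|^2\le R^2\},\qquad K=1 .$$
Step 5 gives (2). The polynomial $\Phi_e$ does not involve $w$, so $\partial_w^{2N}g_e=(2N)!$. Also $\partial_w^2(R^2-|x|^2)=-2$. Thus (C1) holds. Condition (C2) follows from $\mathfrak g(x)=\mathbb R^n$.

For family 2, add the constraint $c\le\frac12$ to the target and take $K=\frac12$. Success then requires the path to be in the target at almost every $t\le\frac12$, so Step 5 again gives (2).

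For family 3, let $\Xi$ list all monomials in $(c,\xi)$ of weight at most $N$, including the constant $1$. The list is finite. The operators $\mathcal L$ and $\partial_w$ send monomials to integer combinations of monomials of lower weight. Itô's formula therefore gives an exact Carleman linearization
$$d\Xi_t=A\Xi_t\,dt+B\Xi_t\,dW_t$$
with nilpotent integer matrices. Both $g_e\ge0$ and $\frac12-c\ge0$ are homogeneous linear inequalities in $\Xi$. Intersect them with a fixed closed cube that contains $\Xi([0,1])$ with probability at least $0.99$, and take a larger open cube as the safe set.

For family 4, use the state $\Xi_t/|\Xi_t|$, which is well defined because $|\Xi_t|\ge1$. It starts at a coordinate vector. It solves the Stratonovich SDE with the rational polynomial fields $x\mapsto Cx-(x^\top Cx)x$, where $C=A-\frac12B^2$ for the drift and $C=B$ for the noise. Normalization preserves the two homogeneous inequalities. Intersect them with the cube $\|x\|_\infty\le1$, and take the safe set $\|x\|_\infty<2$. The process never leaves either cube, so the probability is exactly $0$ if machine $e$ halts and exactly $1$ otherwise. ∎
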